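# Short Proofs for Learning Importance of Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the result of Zhu and Truszczynski that, under the ranked Pareto rule, a ranking of preferences that fits all given examples can be found in polynomial time when one exists, while fitting at least $k$ examples is NP-complete. We give short, self-contained proofs of both parts. The first rests on one invariant. The second is a reduction from independent set with one preference and one example per vertex. It preserves $k$, so it also yields W[1]-hardness and strong inapproximability, which addresses two questions left open by those authors. We also prove the corresponding theorems for weighted profiles under positional scoring rules.

## 1 Introduction

A tenant comparing apartments knows which one is cheaper, which is larger, and which is closer to work. It is harder for her to say how much each of these criteria matters. Her past choices carry that information, and one may try to recover it from them.

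Problems of this kind have been studied for lexicographic strategies and trees [11, 3, 9], for hierarchical preference models [13], and for constraint rankings in linguistics [12, 5]. Zhu and Truszczynski [15] considered criteria that may share a rank and are combined by the ranked Pareto rule. Their main result has two parts. First, a ranking that fits all examples can be found in polynomial time if one exists, and it can be chosen to use as few ranks as possible [15, Theorems 3 and 4]. Second, deciding whether $k$ examples can be fitted is NP-complete [15, Theorem 5]. They obtained parallel results for weighted votes [15, Theorems 6 and 8].

Our goal is to prove these results more simply. For the algorithm, [15] develops a recursion around an inner closure procedure through six propositions, and omits the correctness proofs. We use one loop and one chain of inequalities. For hardness, [15] starts from vertex cover and uses $n+1$ copies of every edge, an auxiliary preference, two families of examples and a counting argument. We start from the complementary problem, independent set, and need none of these devices: the sets of examples that can be fitted together are exactly the independent sets. For weights, the reduction in [15] starts from an NP-completeness theorem whose proof is omitted there. We reduce directly from independent set.¹

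Several ingredients come from earlier work. Describing an example by the criteria that support and oppose it is standard for lexicographic orders [5], [13, Lemma 5]. Our loop and its invariant adapt the Constraint Demotion method of Tesar and Smolensky [12], and the inequalities it solves are max-atoms [2] up to a change of sign. What we add is that incomparability examples have the same form as strict ones. The closest earlier hardness result is that of Schmitt and Martignon [11], for permutations of binary cues. The fact that the local minima of a vertex ordering are independent is familiar from Luby's algorithm [10], and Amaldi and Kann [1] used related reductions from independent set for linear systems. For weighted profiles, the use of linear programming and of cyclically shifted votes is taken from [15].

¹ These problems also appear in Zhu's dissertation [14], whose proofs we have not examined. Our comparisons refer to [15].

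## 2 Preliminaries

We use the definitions of [15]. A *preference* $p$ is a total preorder $\succeq_p$ on a finite set $O$ of outcomes, with strict part $\succ_p$ and indifference relation $\approx_p$. A *profile* $P$ is a set of preferences. A *ranking function* $r$ maps $P$ to the positive integers, where a smaller rank means greater importance. Its *range* is its largest value.

Under the *ranked Pareto rule*, $x\succeq_{P,r}y$ holds when

1. $x\approx_p y$ for all $p\in P$, or
2. for some $p\in P$ we have $x\succ_p y$, and $x\succeq_q y$ whenever $r(q)\le r(p)$.

The derived strict, equivalence and incomparability relations are written $\succ_{P,r}$, $\approx_{P,r}$ and $|_{P,r}$. They depend only on the relative order of the ranks. Thus we may always renumber the ranks so that they are at most $|P|$.

An *example* is a triple $\langle x,y,R\rangle$ with $x,y\in O$ and $R\in\{\succ,\approx,|\}$. The function $r$ *decides* it if $x\,R_{P,r}\,y$. We call $r$ *consistent* with a set $E$ of examples if it decides all of them. Whenever an example $\langle x,y,R\rangle$ is under discussion, we write
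$$A=\{p\in P: x\succ_p y\},\qquad B=\{p\in P: y\succ_p x\}.$$
For $S\subseteq P$, let $r(S)=\min_{p\in S}r(p)$, with $r(\varnothing)=\infty$.

**Proposition 1.** *We have $x\succ_{P,r}y$ if and only if $r(A)<r(B)$; $x\,|_{P,r}\,y$ if and only if $r(A)=r(B)<\infty$; and $x\approx_{P,r}y$ if and only if $A=B=\varnothing$.*

*Proof.* The first condition of the rule says that $A=B=\varnothing$. The second says that some member of $A$ has a smaller rank than every member of $B$, that is, $r(A)<r(B)$. Exchanging $x$ and $y$ exchanges $A$ and $B$, and the three statements follow. □

For instance, consider the profile
$$p_1:\{a\}\succ\{b,c\},\qquad p_2:\{b\}\succ\{a,c\},\qquad p_3:\{c\}\succ\{a,b\}.$$
The example $\langle a,b,\succ\rangle$ is decided when $r(p_1)<r(p_2)$, and $\langle b,c,|\rangle$ is decided when $r(p_2)=r(p_3)$.

There are two learning problems for ranks.

RANK-CONSISTENCY: On input $P$ and $E$, is some ranking function consistent with $E$?

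RANK-MATCH-MANY: On input $P$, $E$ and $k\ge1$, does some ranking function decide at least $k$ examples of $E$?

In the weighted setting, outcomes are called *candidates* and preferences are strict total orders, called *votes*. An *effective positional scoring rule* $F$ consists of integers $f(n,1)\ge\dots\ge f(n,n)\ge0$, computable in time polynomial in $n$. With $n$ candidates and real weights $w(p)\ge 0$, the score of a candidate $x$ is
$$s_w(x)=\sum_{p\in P}w(p)\,f(n,\text{position of }x\text{ in }p).$$
Only strict and equivalence examples are allowed. The weights decide $\langle x,y,\succ\rangle$ if $s_w(x)>s_w(y)$, and $\langle x,y,\approx\rangle$ if $s_w(x)=s_w(y)$. The problems WEIGHT-CONSISTENCY-$F$ and WEIGHT-MATCH-MANY-$F$ ask the two questions above with weights in place of ranks.

Our theorems use two outside results. It is NP-complete to decide whether a graph has an *independent set* of size $k$, that is, $k$ pairwise non-adjacent vertices [6]. Also, one can decide in polynomial time whether a system of linear inequalities with integer coefficients has a real solution, and find a rational solution if it does [8].

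## 3 Learning Ranks

### 3.1 The consistency problem

Call an example *rigid* if it is an equivalence example or has $A=B=\varnothing$. By Proposition 1, a rigid example is decided either by all ranking functions or by none. Any other example is decided exactly when the following inequalities hold:
$$
\begin{aligned}
\langle x,y,\succ\rangle:&\quad r(p)\ge r(A)+1\ \text{ for all }p\in B;\\
\langle x,y,|\rangle:&\quad r(p)\ge r(A)\ \text{ for all }p\in B,\quad\text{and}\quad r(p)\ge r(B)\ \text{ for all }p\in A.
\end{aligned}
$$
Each inequality has the form $r(p)\ge r(S)+\delta$ with $\delta\in\{0,1\}$. A *demotion* picks one that fails and increases its $r(p)$ by one. The algorithm *Demote* is as follows.

1. Set $r(p)=1$ for all $p\in P$. If some rigid example is not decided, return false.
2. While some inequality fails, perform a demotion. If a rank exceeds $|P|$, return false.
3. Return $r$.

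On the two examples of Section 2, the ranks go from $(1,1,1)$ to $(1,2,1)$ to $(1,2,2)$.

**Theorem 1.** *Demote runs in polynomial time, and it returns a ranking function consistent with $E$ if one exists and false otherwise. A returned function $r$ satisfies $r\le r'$ pointwise for every consistent $r'$. In particular, its range is minimum.*

*Proof.* There are at most $|P||E|$ inequalities and at most $|P|^2$ demotions, so the running time is polynomial. A returned function decides the rigid examples and satisfies all inequalities, so it is consistent.

Let $r'$ be any consistent function. Initially $r\le r'$. A demotion preserves this, because just before it we have
$$r(p)<r(S)+\delta\le r'(S)+\delta\le r'(p).\tag{1}$$
If a consistent function exists, step 1 does not fail. We may also choose $r'$ with all ranks at most $|P|$, so step 2 does not fail either. □

This completes the proof of the algorithmic result. Theorems 3 and 4 of [15] are stated for a particular procedure, *Rank*. Although we do not need that procedure, its correctness follows from (1) as well.

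*Rank* takes strict and incomparability examples. With its recursion unrolled, it starts from $Q=P$ and $D=E$, and does the following in round $t=1,2,\dots$

1. If $D=\varnothing$, give rank $t$ to all of $Q$ and succeed.
2. Starting from $U=\varnothing$, add to $U$ the set $B$ of each strict example in $D$. While an incomparability example in $D$ has exactly one of $A,B$ contained in $U$, add the other.
3. If $U=Q$, fail. Otherwise give rank $t$ to $Q\setminus U$, set $Q=U$, and keep in $D$ only the examples with $A\cup B\subseteq U$.

Since $Q$ shrinks from round to round, the running time is polynomial.

**Corollary 1.** *Rank succeeds exactly when a consistent ranking function exists, and it then returns the pointwise least one.*

*Proof.* Start with $r\equiv1$ and increase $r(p)$ by one whenever $p$ joins $U$. At the start of round $t$ we have $r=t$ on $Q$, and $A\cup B\subseteq Q$ for every example in $D$. Each increase is a demotion: for a strict example, $r(p)=t<r(A)+1$, and for an incomparability example, the set already contained in $U$ has minimum rank above $t$. By (1), $r\le r'$ for every consistent $r'$.

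An example dropped in round $t$ has $r(A)=t<r(B)$ if it is strict, and $r(A)=r(B)=t$ otherwise. Later rounds only increase ranks within $U$, so it stays decided. Hence on success the output $r$ is the least consistent function.

Suppose the procedure fails. If $Q=\varnothing$, then $D$ contains an example with $A=B=\varnothing$, which no function decides. Otherwise the last round could be repeated forever with the same $Q$ and $D$. This would make $r$ unbounded, so no consistent $r'$ exists. □

### 3.2 The optimization problem

We now turn to the case in which only some of the examples have to be decided.

**Theorem 2.** RANK-MATCH-MANY *is NP-complete.*

*Proof.* For membership in NP, guess ranks in $\{1,\dots,|P|\}$ and count the decided examples.

For hardness, take a graph $G$ with vertex set $V$, and let $O=V\cup\{c\}$, where $c$ is a new outcome. For each $v\in V$, introduce the example $e_v=\langle v,c,\succ\rangle$ and the preference
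$$p_v:\quad \{v\}\ \succ\ \{\text{all remaining outcomes}\}\ \succ\ \{\text{neighbors of }v\},$$
omitting the last class if it is empty. The outcome $c$ always lies in the second class. So $v$ is above $c$ only in $p_v$, and $v$ is below $c$ exactly in the preferences $p_u$ of its neighbors $u$. By Proposition 1,
$$r\text{ decides }e_v\iff r(p_v)<r(p_u)\text{ for every neighbor }u\text{ of }v.$$
Two adjacent vertices cannot both satisfy this condition, so the vertices whose examples are decided form an independent set. Conversely, given an independent set $I$, put $r(p_v)=1$ for $v\in I$ and $r(p_v)=2$ otherwise. Then $r$ decides $e_v$ for every $v\in I$. Thus at least $k$ examples can be decided if and only if $G$ has an independent set of size $k$. □

Zhu and Truszczynski [15, Section 3.2] left open whether the problem is fixed-parameter tractable in $k$, and whether it admits fast approximation. The reduction gives negative answers under standard assumptions.

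**Corollary 2.** RANK-MATCH-MANY *is W[1]-hard with parameter $k$. Unless* P = NP*, there is no $\varepsilon>0$ for which the maximum number of decided examples can be approximated within a factor of $|E|^{1-\varepsilon}$ in polynomial time.*

*Proof.* The reduction preserves $k$ and the optimum, and it has $|E|=|V|$. Independent set is W[1]-hard with parameter $k$ [4]. For every $\varepsilon>0$, approximating its optimum within $|V|^{1-\varepsilon}$ is NP-hard [16]. □

## 4 Learning Weights

### 4.1 The consistency problem

The argument here is essentially that of [15], with scaling in place of an objective function.

**Theorem 3.** *For every effective positional scoring rule $F$,* WEIGHT-CONSISTENCY-$F$ *is in P, with either real or integer weights.*

*Proof.* Consider the linear system with constraints $w\ge0$, $s_w(x)-s_w(y)\ge1$ for each strict example, and $s_w(x)=s_w(y)$ for each equivalence example. Every solution decides all examples. Conversely, weights that decide all examples become a solution when multiplied by a large enough constant. We can test feasibility and find a rational solution in polynomial time, and clearing denominators gives integer weights. □

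### 4.2 The optimization problem

We call $F$ *non-trivial* if $f(n,1)>f(n,n)$ for all $n\ge2$.² Such a rule lets the weights order the candidates in any way we wish.

**Proposition 2.** *Let $F$ be non-trivial. Given $n\ge 2$ candidates, one can construct in polynomial time a profile in which every total preorder of the candidates is the score order for some non-negative integer weights.*

*Proof.* For each candidate $x$, take the $n-1$ votes that put $x$ first and run through the cyclic shifts of a fixed order of the others. Together they give $a=\sum_{i\ge2}f(n,i)$ points to each candidate other than $x$. They give $(n-1)f(n,1)=a+d$ points to $x$, where $d>0$. Assign these votes a common weight $t_x$. In the whole profile, $x$ then scores $a\sum_y t_y+d\,t_x$, so the scores are ordered as the freely chosen numbers $t_x$ are. □

**Theorem 4.** *For every non-trivial effective positional scoring rule $F$,* WEIGHT-MATCH-MANY-$F$ *is NP-complete.*

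*Proof.* For membership in NP, guess $k$ examples and apply Theorem 3.

For hardness, take a graph $G$ with vertex set $V$ and $m$ edges, and use the profile of Proposition 2 on $V\cup\{c\}$. Its score orders are exactly the total preorders of this set. Introduce the example $\langle v,c,\approx\rangle$ for each vertex $v$, and both $\langle u,v,\succ\rangle$ and $\langle v,u,\succ\rangle$ for each edge $uv$.

Given a total preorder, let $T$ be the set of vertices tied with $c$, and let $b$ be the number of edges whose endpoints are tied. Exactly $m+|T|-b$ examples are decided. There are at most $b$ edges within $T$, and removing one endpoint of each leaves an independent set of size at least $|T|-b$. Conversely, if $I$ is independent, tying the members of $I\cup\{c\}$ and no other pair decides $m+|I|$ examples. Thus at least $m+k$ examples can be decided if and only if $G$ has an independent set of size $k$. □

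² The definition in [15] leaves $n$ unquantified, and the proof there uses this inequality at the number of candidates in the given instance. Our proof also works if the inequality holds just for some $n$ between $|V|+1$ and a fixed polynomial in $|V|$: add candidates that occur in no example. One value of $n$ is not enough unless P = NP. If $f(2,1)=1$ and $f=0$ elsewhere, then all candidates tie for $n\ne2$, and for $n=2$ there are only three preorders to test using Theorem 3.

## 5 Conclusions

Under the ranked Pareto rule, an example compares the minimum ranks of two sets of preferences. Both parts of the result of Zhu and Truszczynski follow quickly from this. The monotonicity of the minimum gives the algorithm, and comparing a vertex with its neighbors gives the hardness. The weighted problem reduces from independent set too, once the weights can produce any total preorder.

The reduction for weights shifts the optimum by the number of edges, so it gives no analogue of Corollary 2. A natural next question is how the approximability and the parameterized complexity of that problem depend on the scoring rule.

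## References

[1] Edoardo Amaldi and Viggo Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147:181–210, 1995.

[2] Marc Bezem, Robert Nieuwenhuis, and Enric Rodríguez-Carbonell. The max-atom problem and its relevance. In *Proceedings of LPAR 2008*. Springer, 2008.

[3] Richard Booth, Yann Chevaleyre, Jérôme Lang, Jérôme Mengin, and Chattrakul Sombattheera. Learning conditionally lexicographic preference relations. In *Proceedings of ECAI 2010*, pages 269–274, 2010.

[4] Rod G. Downey and Michael R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[5] Jason Eisner. Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity. In *Proceedings of the 5th SIGPHON Workshop*, pages 22–33, 2000. arXiv:cs/0102019.

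[6] Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[7] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972. (The original source of the NP-completeness result quoted from [6], stated there for cliques.)

[8] Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[9] Xudong Liu and Miroslaw Truszczynski. Learning partial lexicographic preference trees over combinatorial domains. In *Proceedings of AAAI 2015*, pages 1539–1545, 2015.

[10] Michael Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15:1036–1053, 1986.

[11] Michael Schmitt and Laura Martignon. On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research*, 7:55–83, 2006.

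[12] Bruce Tesar and Paul Smolensky. Learnability in Optimality Theory. *Linguistic Inquiry*, 29:229–268, 1998.

[13] Nic Wilson, Anne-Marie George, and Barry O'Sullivan. Computation and complexity of preference inference based on hierarchical models. In *Proceedings of IJCAI 2015*. Longer version, whose numbering we use: arXiv:2409.11044.

[14] Ying Zhu. *Preferences: Optimization, Importance Learning and Strategic Behaviors*. PhD thesis, University of Kentucky, 2016.

[15] Ying Zhu and Miroslaw Truszczynski. Learning importance of preferences. In *GCAI 2016*, volume 41 of *EPiC Series in Computing*, pages 81–94, 2016.

[16] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
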